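# AuditTest: The exact price of corrupted samples in factor-adjusted multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $p$ means from $n$ samples that share latent factors and have heavy-tailed errors, when an adversary may rewrite $m$ of the samples after seeing the data. We determine the signal strength needed for discovery under false discovery proportion (FDP) control, including its constant. With $s$ signals, the boundary is $\sqrt{2\log(p/s)/N}$ noise standard deviations, where $N$ is the least trimmed sum of squares from regressing a constant on the factors. Without factors, $N=n-2m$, for every corruption fraction below one half. The procedure attaining this boundary knows neither the factors, the variances nor $s$, and allows factors of arbitrarily small strength. The lower bound holds even with known factors and Gaussian errors. Under fourth moments, about $m^2/n+m/n^{1/3}$ signals are necessary and sufficient. A polynomial-time procedure has the power of a clean-data oracle once $s$ exceeds $mp/n$ by a logarithmic factor. A low-degree lower bound indicates that this stronger requirement is unavoidable when $p$ is polynomially smaller than $m^2$.

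## 1 Introduction

Strong correlation and non-Gaussian noise both distort large-scale multiple testing. Correlation is commonly handled by estimating latent factors (Fan, Han and Gu, 2012; Wang et al., 2017), and heavy tails by robust marginal statistics (Zhou et al., 2018; Fan, Lou and Yu, 2022). The FarmTest procedure of Fan, Ke, Sun and Zhou (2019) combines the two and approximates the FDP under fourth moments.

Those authors also call for protection against outliers and contamination. Their theory, however, requires every sample to follow the model. A mislabeled specimen or a fabricated record does not, and better marginal statistics cannot repair the damage. For Gaussian data, rewriting $m$ samples can erase a shift of size $m/n$ in any one coordinate without leaving a trace. Once $m\gg\sqrt{n\log p}$, no valid $P$-value can detect the effects of order $\sqrt{\log p/n}$ that these methods target. Latent factors make matters worse, because a shift along a loading vector moves all coordinates together.

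We show that FDP control survives, and we compute what the corruption costs. Let $f_i$ be the factor vector of sample $i$, and put
$$
N=\min_{|J|=n-2m}\ \min_{\lambda}\ \sum_{i\in J}(1-\lambda^{\top}f_i)^2 .
$$
This is the least trimmed squares criterion of Rousseeuw (1984). If there are enough signals, the discovery boundary is that of $N$ clean Gaussian samples without factors.

As an illustration, suppose that 10% of the samples are corrupted. Without factors, $N=0.8n$, so each bad sample also cancels a good one. With one factor taking the values $\pm1$ on two equal batches, $N=n(n-4m)/(n-2m)=0.75n$. The extra loss arises because the adversary can unbalance the batches.

For clean Gaussian sequences, the sharp boundary was found by Abraham, Castillo and Roquain (2024). Under contamination, the closest results give minimax rates for sparse mean estimation (Chen, Gao and Ren, 2016; Prasadan and Neykov, 2024). For Gaussian data without factors, thresholding such an estimator gives the order of the boundary, but not its constant. Canonne et al. (2023) and Li and Neykov (2026) study a single global test. Chen, Szechtman and Seri (2025) and Zhang et al. (2025) let an adversary alter some of the $P$-values, whereas a corrupted sample alters all of them. To our knowledge, the exact boundary is new even for Gaussian data without factors.

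Several ingredients have precedents. Using a property shared by all large subsets of clean data is the resilience principle of Steinhardt, Charikar and Valiant (2018). Asking whether a finding survives deletions appears in Broderick, Giordano and Meager (2020). The factor two parallels the relation between errors and erasures in coding theory. Our fast procedure adapts spectral filtering (Xu, Caramanis and Mannor, 2013; Diakonikolas et al., 2019) and the $L_1$ factor regression of Fan, Han and Gu (2012). The computational bound uses a hidden direction with matched moments, as in Diakonikolas, Kane and Stewart (2017).

Section 2 defines the model and the procedure. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendices.

**Notation.** Write $\ell=\log n$ and $v_0=n^{-1/2}\mathbf 1\in\mathbb R^n$. The $j$th column of a matrix $Y$ is $Y_j$, and $x_J$ is the restriction of $x$ to the rows in $J$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\Phi$ is the standard normal distribution function. Constants $C$ do not depend on $n$, and inequalities are asserted for large $n$. "With high probability" means with probability tending to one.

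## 2 AuditTest

### 2.1 Problem setup

The clean data are
$$
X_{ij}=\mu_j+b_j^\top f_i+\varepsilon_{ij},\qquad i\le n,\quad j\le p .
$$
Let $B\in\mathbb R^{p\times K}$ and $F\in\mathbb R^{n\times K}$ have rows $b_j^\top$ and $f_i^\top$. Both are unknown and nonrandom. Random factors independent of the errors are covered by conditioning. The fixed integer $K\ge0$ is known, and $B$ may have rank less than $K$.

We observe a matrix $\widetilde X$ that equals $X$ outside a set $O^*$ of at most $m'$ rows. An *attack* is any rule, possibly randomized, that chooses $O^*$ and the new rows with full knowledge of $X$ and the model. The statistician knows only a bound $m\ge m'$.

The hypotheses are $H_{0j}:\mu_j=0$. Let $S=\{j:\mu_j\ne0\}$ and $s=|S|$. A rejection set $R$ has $\mathrm{FDP}(R)=|R\setminus S|/\max(|R|,1)$.

**Assumption 1.** For some constant $A\ge1$:

1. $n\ell\le p\le\exp(n^{1/4})$, $m\ge\sqrt n$ and $n-2m\ge n/A$.
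2. The $\varepsilon_{ij}$ are independent and centered, with variances $\sigma_j^2\ge1/A$ and $\mathbb E\varepsilon_{ij}^4\le A$.
3. $s\le p/\ell$, and $|\mu_j|+|b_j^\top f_i|\le An^{1/6}$ for all $i,j$.
4. $\|Bu\|_\infty\le Ap^{-1/2}\|Bu\|$ for all $u\in\mathbb R^K$.

Independent errors with four moments are also assumed in the data-driven theory of FarmTest. Part 4 says that no combination of factors is concentrated on a few coordinates. It follows from Assumption 3 of Fan, Ke, Sun and Zhou (2019), but places no lower bound on the strength of a factor.

### 2.2 A generic procedure

The procedure reports a list of discoveries only if, whichever $m$ samples are disqualified, some acceptable analysis of the others still supports most of the list.

Let $Y$ be obtained by clipping the entries of $\widetilde X$ to $[-\tau,\tau]$, where $\tau=n^{1/6}\ell$. Let $\mathcal J$ be the family of sets of at least $n-2m$ rows. For $J\in\mathcal J$, let $\mathcal V(J)$ consist of the unit vectors $v$ supported on $J$ with $\|v\|_\infty\le\ell/\sqrt n$. Put
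$$
\Gamma(v)=\frac1p\sum_{j=1}^p\exp\{-(v^\top Y_j)^2/2\}.
$$

**Definition 1.** A vector $v\in\mathcal V(J)$ is *balanced on $J$* if $\Gamma(v)\ge\max_{\mathcal V(J)}\Gamma-\ell^{-1/3}$. A *fit* is a triple $(J,v,U)$ in which $J\in\mathcal J$, $v$ is balanced on $J$, and $U\subset\mathbb R^J$ is a subspace of dimension at most $K+1$. Its scale estimates are $\hat\sigma_j=\operatorname{dist}\{(Y_j)_J,U\}/\sqrt{|J|}$.

Balance performs the factor adjustment. Any factor left in the weighted sums $v^\top Y_j$ spreads them out and lowers $\Gamma$.

Define $\delta=\ell^{-1/7}$ and
$$
z_k=\sqrt{2\log(20p/k)},\qquad
\omega_k(v)=\min\Big\{\sqrt{n/k},\ \lceil\|v-v_0\|_1\rceil\,\ell^2\big(k^{-1/2}+\tau/k\big)\Big\}.
$$
The term $\omega_k(v)$ pays for choosing $v$ from the data.

> **AuditTest procedure.**
>
> **Input:** $\widetilde X$, $m$, $K$ and a fixed level $\alpha\in(0,1/2)$.
>
> **Step 1.** For $R\subset\{1,\dots,p\}$, set $k=\lfloor\alpha|R|/3\rfloor$. Discard $R$ if $k<\log^2p$.
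>
> **Step 2.** Call a remaining set $R$ *certified* if, for every set $O$ of $m$ rows, there is a fit $(J,v,U)$ with $J\cap O=\emptyset$ such that
> $$|v^\top Y_j|>\hat\sigma_j\{z_k+2\omega_k(v)+\delta\}\tag{1}$$
> for all but at most $k$ indices $j\in R$.
>
> **Step 3.** Reject a largest certified set $\hat R$. If none exists, reject nothing.

This definition involves an exhaustive search. Section 3.3 treats computation.

## 3 Theoretical properties

### 3.1 An oracle benchmark

Suppose first that $F$ is known. For $J\in\mathcal J$, let $r_J$ be the residual from regressing $\mathbf 1_J$ on $F_J$, extended by zero to $\mathbb R^n$. If the rows in $J$ are clean, the statistic $r_J^\top X_j/\|r_J\|$ has mean $\|r_J\|\mu_j$ and variance $\sigma_j^2$. These rows are therefore worth $\|r_J\|^2$ samples without factors. Define
$$
N=\min_{|J|=n-m-m'}\|r_J\|^2,\qquad z=\sqrt{2\log(p/s)},\qquad s_*=\frac{m^2}{n}+\frac{m}{n^{1/3}} .
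$$
The introduction described the case $m'=m$. For $K=0$ we have $N=n-m-m'$.

**Assumption 2.** We have $\max_i\|f_i\|\le A\sqrt\ell$ and $\|\sum_if_i\|\le A\sqrt{n\ell}$. For all $J\in\mathcal J$ and $(\lambda_0,\lambda)\in\mathbb R^{1+K}$,
$$
\sum_{i\in J}(\lambda_0+\lambda^\top f_i)^2\ge(n/A)(\lambda_0^2+\|\lambda\|^2).
$$

For suitable $A$, this holds with high probability when the factors are IID from a centered sub-Gaussian law with a density. The last condition then follows from the uniform law of large numbers for slabs.

Call a procedure *valid for $F$* if $\mathbb P(\mathrm{FDP}>\alpha)\to0$ along every sequence of models with factors $F$ satisfying Assumption 1, under every attack on $m$ rows. Such a procedure may use $F$.

**Theorem 1.** *Suppose that part 1 of Assumption 1 and Assumption 2 hold. Let $s\to\infty$, $s\le p/(2\ell)$ and $0<a\to0$. Let $\hat R$ be the output of any procedure valid for $F$.*

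*(a) There are models with standard Gaussian errors and between $s/2$ and $2s$ nonzero means, all equal to $a$, and attacks on $m'$ rows, for which*
$$
\mathbb E\frac{|\hat R\cap S|}{|S|}\le\frac{\Phi(a\sqrt N-z)}{1-2\alpha}+o(1).
$$

*(b) Suppose that $a\le\max\{m/(n\sqrt s),\,(m/(2ns))^{3/4}\}$. There are models satisfying Assumption 1 with $s$ nonzero means, all equal to $a$, and attacks on $m$ rows, for which $\mathbb P(\hat R=\emptyset)\to1$.*

By part (b), if $sz^2=o(s_*)$, then no constant multiple of $z/\sqrt n$ is large enough to guarantee a discovery.

### 3.2 False discovery control and power

We now return to unknown factors.

**Theorem 2.** *Under Assumption 1, with high probability, every certified set under every attack has FDP at most $\alpha$.*

To describe the power, let $\theta_j=\sqrt N|\mu_j|/\sigma_j$ and
$$
w=\min\Big\{\sqrt{n/s},\ \ell^4\big(\sqrt{s_*/s}+s_*/s\big)\Big\},\qquad
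\Delta_0=\sqrt{1-N/n}+w+z^{-1}+\delta .
$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $s/\log^2p\to\infty$. For any sequence $\Delta$ with $\Delta/\Delta_0\to\infty$, AuditTest satisfies*
$$
|\hat R\cap S|\ge(1-\alpha)\sum_{j\in S}\Phi(\theta_j-z-\Delta)-o_{\mathbb P}(s),
$$
*uniformly over attacks on $m'$ rows.*

Together, these theorems give our main conclusion. In its impossibility statements, $s$ is specified up to a factor of two, as in Theorem 1. This changes $z$ by $o(1)$.

**Corollary 1 (Exact boundary).** *Under the conditions of Theorem 3, let $s\le p/(2\ell)$ and $\theta_j=\theta$ for all $j\in S$.*

*(i) Suppose that $sz^2/n\to\infty$ or $s\ge\ell^9s_*$. If $\liminf\theta/z>1$, AuditTest finds a fraction at least $1-\alpha-o_{\mathbb P}(1)$ of the signals. If $\limsup\theta/z<1$, no valid procedure can guarantee a positive fraction.*

*(ii) Suppose that $s/n\to\infty$ or $s\ge\ell^9s_*$. The same two conclusions hold when $\theta-z\to\infty$ and $\theta-z\to-\infty$, respectively.*

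*(iii) If, in addition to the condition of (ii), $N/n\to1$ and $\theta-z\to b$, then the best guaranteed fraction lies asymptotically between $(1-\alpha)\Phi(b)$ and $\Phi(b)/(1-2\alpha)$.*

Indeed, $\Delta_0$ is $o(z)$, $O(1)$ and $o(1)$ in the three cases. The factor $1-\alpha$ can be brought arbitrarily close to one by running the procedure at a smaller level.

**Remark 1.** When $m\asymp n$, we have $s_*\asymp n$. The boundary is then attained if $sz^2/n\to\infty$, while no constant multiple of it suffices if $sz^2/n\to0$. For smaller $m$, the conditions on $s$ are sharp up to powers of $\log p$.

### 3.3 A polynomial-time procedure

Put $\kappa=m/n$, $\Lambda=\ell\sqrt p$ and $k_1=\ell^5\kappa p$. For a set $I$ of rows, form $Y^I$ by centering each column of $Y$ over $I$ and setting the other rows to zero.

> **Filtered procedure.**
>
> **Step 1.** Start with $I=\{1,\dots,n\}$. Among the first $K+1$ left singular vectors of $Y^I$, look for a vector $u$ whose singular value exceeds $\Lambda$ and whose $m$ largest squared entries sum to more than $1/\{16(K+1)\}$. If one exists, delete one of those $m$ rows from $I$, with probability proportional to $u_i^2$, and repeat.
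>
> **Step 2.** Let $\hat v$ minimize $\|Y^\top v\|_1$ over vectors supported on $I$ with $\mathbf 1^\top v=\sqrt n$ and $\|v-v_0\|^2\le\ell\kappa$. Let $\hat E$ be $Y^I$ minus its best rank-$K$ approximation. Set $\hat\sigma_j=\|\hat E_j\|/\sqrt n$ and $T_j=\hat v^\top Y_j/\hat\sigma_j$, with $T_j=0$ if $\hat\sigma_j=0$.
>
> **Step 3.** Find the largest $r$ such that $k=\lfloor\alpha r/3\rfloor\ge k_1$ and the $r$th largest $|T_j|$ exceeds $z_k+\delta$. Reject the $r$ corresponding hypotheses. If Step 2 is infeasible or no such $r$ exists, reject nothing.

This requires $O(n)$ singular value decompositions and one convex program. The random choices in Step 1 are made after the attack.

**Theorem 4.** *Under Assumptions 1 and 2 and any attack on $m$ rows, the filtered procedure satisfies $\mathbb P(\mathrm{FDP}>\alpha)\to0$. If $s/k_1\to\infty$, then*
$$
|\hat R\cap S|\ge\sum_{j\in S}\Phi\big(\sqrt n|\mu_j|/\sigma_j-z\big)-o_{\mathbb P}(s).
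$$

Thus corruption is asymptotically free when the fraction of bad samples is smaller than the fraction of signals by a logarithmic factor. The next result concerns fewer signals.

**Theorem 5.** *Suppose that part 1 of Assumption 1 holds, $\kappa\to0$, $\theta\ge z$ and $m\le s\le\min\{\kappa p/\theta^2,\,p/(2\ell)\}$. Let $K=0$ and let the errors be standard Gaussian. Draw the $\mu_j$ independently, equal to $\pm\theta/\sqrt{n-m}$ with probability $s/(2p)$ each and zero otherwise. There are an attack on $m$ rows, giving a data law $P$, and a Gaussian law $Q$ with the following properties.*

*(a) Suppose that a procedure has $\mathrm{FDP}\le1/2$ and $|\hat R\cap S|\ge c_0s$ with high probability under $P$, for a constant $c_0>0$. One further singular value computation then gives a consistent test of $P$ against $Q$.*

*(b) If $D\ge1$ and $D^4\theta^4p/m^2\to0$, then uniformly over polynomials $\phi$ of degree at most $D$,*
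$$
|\mathbb E_P\phi-\mathbb E_Q\phi|\le o(1)\sqrt{\operatorname{var}_Q\phi}.
$$

**Remark 2.** Failure of low-degree polynomials is a standard form of evidence for hardness (Kunisky, Wein and Bandeira, 2019). It is not a bound against all algorithms. As an example, take $m=n^{0.9}$ and $p=n^{1.5}$, and ignore logarithms. Discovery at the root-$n$ scale becomes possible at $s=n^{0.8}$. The filtered procedure succeeds from $s=n^{1.4}$, and Theorem 5 applies between $n^{0.9}$ and $n^{1.4}$.

## 4 Discussion and extensions

When signals are numerous, corruption acts on FDP control as a reduction of the sample size. Without factors, guarding against $m$ bad samples costs $m$ samples, and each actual corruption costs one more. With factors, the adversary removes the samples that contribute most to separating the mean from the loadings.

The results are asymptotic. The logarithmic tuning constants were chosen for the proofs and have not been tested numerically. Our range $\log p\le n^{1/4}$ is narrower than that of FarmTest, and we have not treated dependent idiosyncratic errors.

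Three questions remain open here: the constant when $m\asymp n$ and $sz^2\asymp n$; the exact limiting power when $m\asymp n$ and $\theta-z$ is bounded; and the boundary under Huber's IID contamination model. Our upper bounds cover that model whenever at most $m$ rows are affected, but the attack in Theorem 1(a) uses the clean data.

## Appendix A. Proofs of main results

### A.1 Preliminaries

Write $L=\log p$, so that $\ell\le L\le n^{1/4}$. Clipping the clean matrix $X$ gives
$$
Y^\circ=\mathbf 1\mu^\top+FB^\top+E .
$$
Here $E_{ij}$ is $\varepsilon_{ij}$ clipped to an interval of length $2\tau$ that contains $[-\tau/2,\tau/2]$. Put $\beta_j=\mathbb EE_j$ and $\xi_j=E_j-\beta_j$. The fourth moment bound gives $|\beta_{ij}|\le C\tau^{-3}$ and
$$
\|\beta_j\|\le C\ell^{-3},\quad|\xi_{ij}|\le2\tau,\quad\mathbb E\xi_{ij}^4\le C,\quad\sigma_j^2-C\tau^{-2}\le\mathbb E\xi_{ij}^2\le\sigma_j^2 .\tag{2}
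$$
If $g=\sum_{j\in T}\pm\xi_j/\sigma_j$ with fixed signs and $|T|=k$, then Jensen's and Bernstein's inequalities give
$$
\mathbb E\|g\|\le\sqrt{nk},\qquad\mathbb E\|g\|_\infty\le C(\sqrt{k\ell}+\tau\ell)\le\ell^2(\sqrt k+\tau).\tag{3}
$$

The following lemmas concern only the clean model, under Assumption 1. They are proved in Appendix B.

**Lemma 1.** *With high probability, for all $v\in\mathcal V(\{1,\dots,n\})$ and all integers $L^2\le k\le p$, fewer than $k$ indices satisfy*
$$
|v^\top\xi_j|/\sigma_j>z_k+1.5\,\omega_k(v)+\ell^{-1}.
$$

**Lemma 2.** *With high probability, $\max_j|\|E_j\|/\sqrt n-\sigma_j|\le\ell^{-1}$. Moreover, for every $J\in\mathcal J$ and every subspace $W\subset\mathbb R^J$ of dimension at most $2K+2$, fewer than $\lceil L^2\rceil$ indices satisfy*
$$
\operatorname{dist}\{(E_j)_J,W\}<\sqrt{|J|}\,\sigma_j(1-C/L).
$$

**Lemma 3.** *Define balance using $Y^\circ$. With high probability, the following holds for all $J\in\mathcal J$ and $v\in\mathcal V(J)$. If $F^\top v=0$, then $v$ is balanced on $J$. If $v$ is balanced on $J$, then $\|BF^\top v\|_\infty\le C\ell^{-1/6}$.*

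**Lemma 4.** *Suppose also that Assumption 2 holds. For $J\in\mathcal J$, write $r_J=\mathbf 1_J-F_J\lambda$ and $v_J=r_J/\|r_J\|$. Then $\|\lambda\|\le\sqrt A$, $v_J\in\mathcal V(J)$, $F^\top v_J=0$ and $\mathbf 1^\top v_J=\|r_J\|\ge\sqrt{n/A}$. Furthermore,*
$$
\tfrac12\|v_J-v_0\|^2\le1-\|r_J\|^2/n\le C\sqrt\ell\,m/n,\qquad\|v_J-v_0\|_1\le C\sqrt\ell\,m/\sqrt n .
$$

### A.2 Proof of Theorem 1

*(a)* Let $J$ attain the minimum defining $N$, with regression coefficient $\lambda$. Split the other rows into $O$ and $O'$, with $|O|=m'$ and $|O'|=m$.

Let $b_j^0$ cycle through the standard basis of $\mathbb R^K$. To each support $S$, associate the model with standard Gaussian errors and
$$
\mu_j=a\,1\{j\in S\},\qquad b_j=b_j^0-\mu_j\lambda .
$$
Since $a\|\lambda\|\to0$, we have $\|Bu\|_\infty\le2\|u\|$ and $\|Bu\|\ge\sqrt p\|u\|/C$. Thus all these models with $|S|\le2s$ satisfy Assumption 1 with a common constant.

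Construct two supports and one data matrix as follows.

1. Include each index in $S$ independently with probability $s/p$. Generate the rows in $J$ from model $S$.
2. Draw $S'$ as an independent copy of $S$ conditionally on those rows.
3. Generate the rows in $O'$ from model $S$ and the rows in $O$ from model $S'$, using fresh noise.

Given $S$, the matrix is a sample from model $S$ attacked on $O$. Given $S'$, it is a sample from model $S'$ attacked on $O'$. Both supports have size $s\{1+o_{\mathbb P}(1)\}$.

Validity holds along every sequence of models, and hence uniformly over these models. With high probability, therefore, both $|\hat R\setminus S|$ and $|\hat R\setminus S'|$ are at most $\alpha|\hat R|$. On this event,
$$
|\hat R|\le|S\cap S'|/(1-2\alpha).\tag{4}
$$

On $J$, column $j$ has mean $F_Jb_j^0+\mu_jr_J$. The posterior for $j\in S$ thus depends on a single statistic $T\sim\mathcal N(\theta1\{j\in S\},1)$, where $\theta=a\sqrt N$. The posterior probability is at most
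$$
2(s/p)e^{\theta T-\theta^2/2}\le2e^{(T^2-z^2)/2}.
$$
This tends to zero uniformly on $|T|\le z-z^{-1/2}$. Consequently,
$$
\mathbb E|S\cap S'|/s\le\mathbb P\{|\mathcal N(\theta,1)|>z-z^{-1/2}\}+o(1)=\Phi(\theta-z)+o(1).
$$
With (4), this proves the bound on average over $S$. It therefore holds for some $S$ with $s/2\le|S|\le2s$.

*(b)* Take $B=0$. We couple each row with an $\mathcal N(0,I_p)$ vector so that the two differ with probability at most $m/(2n)$.

If $a\le m/(n\sqrt s)$, use standard Gaussian errors. The total variation distance is at most $\|\mu\|/\sqrt{2\pi}\le m/(2n)$, so a maximal coupling works.

Otherwise, put $q=m/(2ns)$. Add to each signal entry of an $\mathcal N(0,I_p)$ row an independent variable $(a/q)\operatorname{Bernoulli}(q)$. Its mean is $a$ and its fourth moment is $a^4/q^3\le1$. The row changes with probability at most $sq=m/(2n)$.

In either case, with high probability the adversary can replace all differing rows and present a sample from the global null. On such a sample, a valid procedure rejects nothing with high probability. ∎

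### A.3 Proof of Theorem 2

Work on the events of Lemmas 1–3. Let $R$ be certified, and choose a set $O\supset O^*$ of $m$ rows. The corresponding fit $(J,v,U)$ uses only rows on which $Y=Y^\circ$.

Apply Lemma 2 to the span of $U$, $\mathbf 1_J$ and the columns of $F_J$. Outside a set of fewer than $k$ indices, $\hat\sigma_j\ge\sigma_j(1-C/L)$. Since $z_k/L\le C\ell^{-1/2}=o(\delta)$, inequality (1) then implies
$$
|v^\top Y_j|/\sigma_j>z_k+1.5\,\omega_k(v)+\delta/2 .
$$
For a null index, Lemma 3 and (2) give $|v^\top Y_j-v^\top\xi_j|\le C\ell^{-1/6}=o(\delta)$. By Lemma 1, fewer than $k$ nulls satisfy the last display. Finally, at most $k$ members of $R$ fail (1). Hence $|R\setminus S|\le3k\le\alpha|R|$. ∎

### A.4 Proof of Theorem 3

Let $Z_j=\operatorname{sgn}(\mu_j)v_0^\top\xi_j/\sigma_j$ and
$$
R^*=\{j\in S:\theta_j+Z_j\ge z+\Delta\}.
$$
The Berry–Esseen and Chebyshev inequalities give
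$$
|R^*|=\sum_{j\in S}\Phi(\theta_j-z-\Delta)+o_{\mathbb P}(s).
$$
By passing to subsequences, we may assume that the sum is at least $c_0s$ for some $c_0>0$, since otherwise the claim is trivial. By Theorem 2 and the maximality of $\hat R$, it suffices to certify $R^*$.

For independent random vectors $\zeta_j$ and a finite set $V$, symmetrization and contraction (Ledoux and Talagrand, 1991, Chapter 4) give
$$
\mathbb E\max_{u\in V}\sum_{j\in S}|u^\top\zeta_j|\le\max_{u\in V}\sum_{j\in S}\mathbb E|u^\top\zeta_j|+2\,\mathbb E\max_{u\in V}u^\top\sum_{j\in S}\eta_j\zeta_j,\tag{5}
$$
where the $\eta_j$ are independent random signs. We apply this twice, with $J$ ranging over the sets of size $n-m-m'$.

First take $\zeta_j=\xi_j/\sigma_j$ and $V=\{v_J-v_0\}$. By Lemma 4 and (3), the right side of (5) is at most $Cs(\sqrt{1-N/n}+w)\le Cs\Delta_0$.

Next take $\zeta_j=(\xi_{ij}^2-\mathbb E\xi_{ij}^2)_{i\le n}$ and $V=\{\mathbf 1_J/|J|\}$. The right side is at most $Cs(n^{-1/2}+s^{-1/2})=o(s\delta/z)$.

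By Markov's inequality and (2), simultaneously for all these $J$, all but $o_{\mathbb P}(s)$ indices in $S$ satisfy
$$
|(v_J-v_0)^\top\xi_j|\le\sigma_j\Delta/2,\qquad\|(E_j)_J\|\le\sqrt{|J|}\,\sigma_j(1+\delta/z).\tag{6}
$$

Given $O$, choose such a $J$ disjoint from $O\cup O^*$. Let $U$ be spanned by $\mathbf 1_J$ and the columns of $F_J$. Then $(J,v_J,U)$ is a fit, by Lemmas 3 and 4.

With high probability, $k=\lfloor\alpha|R^*|/3\rfloor$ is of order $s$. It follows that $k\ge L^2$, $z_k\le z+C/z$ and $\omega_k(v_J)\le Cw$. For $j\in R^*$ satisfying (6), the right side of (1) is therefore at most $\sigma_j(z+C\Delta_0)$. Since $\|r_J\|\ge\sqrt N$, the left side is at least
$$
\sigma_j(\theta_j+Z_j-\Delta/2)-C\ell^{-3}\ge\sigma_j(z+\Delta/2)-C\ell^{-3}.
$$
Thus (1) holds with $o_{\mathbb P}(s)$ exceptions, and $R^*$ is certified with high probability. ∎

### A.5 Proof of Theorem 4

If $\kappa>\ell^{-5}$, then $k_1>p$ and there is nothing to prove. Assume $\kappa\le\ell^{-5}$.

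Latała (2005) bounds the expected norm of a matrix with independent centered entries $\xi_{ij}$ by
$$
C\Big\{\max_i\Big(\sum_j\mathbb E\xi_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E\xi_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb E\xi_{ij}^4\Big)^{1/4}\Big\}.
$$
With (2), this gives $\mathbb E\|E\|\le C\sqrt p$. We may therefore assume that $\|E\|\le\Lambda\ell^{-1/2}$.

*The filter removes few clean rows.* Let $G=I\setminus O^*$, and suppose that $|G|\ge n-2m$. A selected singular vector has the form $u=Y^Ix/d$, with $\|x\|=1$ and $d>\Lambda$. For $i\in G$ we can write
$$
u_i=\lambda_0+\lambda^\top f_i+(Ex)_i/d .
$$
The last term has norm at most $\ell^{-1/2}$, so Assumption 2 gives $\lambda_0^2+\|\lambda\|^2\le4A/n$. The sum of $u_i^2$ over any $m$ rows of $G$ is thus at most $C\ell\kappa+2/\ell\le C/\ell$.

Each deletion therefore hits a clean row with conditional probability at most $C/\ell$. The $m$th clean deletion, if it occurs, occurs within $2m$ steps. By Markov's inequality, it has probability at most $2C/\ell$. So $G\in\mathcal J$ at termination, with high probability.

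*The remaining large directions are factors.* Let $\Pi$ project onto those of the first $K+1$ left singular vectors of the final $Y^I$ whose singular values exceed $\Lambda$. The stopping rule and the Cauchy–Schwarz inequality give $\|(\Pi y)_{O^*}\|\le\|y\|/4$ for every $y$.

Let $y=Y^Ix$, where $x$ is a unit vector with $B^\top x=0$. On $G$, the vector $y$ is a constant plus $Ex$. Since $\mathbf 1^\top y=0$ and $m\le|G|$, we obtain $\|y_G\|\le2\|E\|+\|y_{O^*}\|$. Combining this with $\|y_{O^*}\|\le\|y\|/4+\|y-\Pi y\|$ gives
$$
\|y\|\le4\|E\|+4\|y-\Pi y\|.\tag{7}
$$
If $\Pi$ had rank $K+1$, we could choose $x$ in the span of the corresponding right singular vectors. Then $y=\Pi y$ and $\|y\|>\Lambda$, contradicting (7). Hence the $(K+1)$th singular value is at most $\Lambda$, and
$$
\|\hat E\|\le\Lambda,\qquad\|Y^Ix\|\le5\Lambda\quad\text{for all unit }x\text{ with }B^\top x=0.\tag{8}
$$

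*The convex program removes the factors.* Let $t=\sqrt n\mu+E^\top v_0$ and $v^\circ=\sqrt n\,r_G/\|r_G\|^2$. By Lemma 4,
$$
\|v^\circ-v_0\|^2=n/\|r_G\|^2-1\le C\sqrt\ell\kappa,
$$
so $v^\circ$ is feasible. Also,
$$
Y^\top v^\circ=t+E^\top(v^\circ-v_0),\qquad Y^\top(\hat v-v^\circ)=(Y^I)^\top(\hat v-v^\circ).
$$
By (8), it follows that
$$
Y^\top\hat v=t+c+h,\qquad c\in\operatorname{col}(B),\quad\|h\|^2\le C\ell^3\kappa p .\tag{9}
$$
Optimality of $\hat v$ now gives $\|t+c\|_1\le\|t\|_1+Cp/\ell$. By convexity, the same inequality holds for $c'=c/\max(1,\|c\|_\infty)$.

For nonrandom $x\in\operatorname{col}(B)$ with $\|x\|_\infty\le1$, the Berry–Esseen theorem and (2) give
$$
\mathbb E(|t_j+x_j|-|t_j|)\ge x_j^2/C-C\ell^{-3}\qquad(j\notin S).
$$
Each of the other $s\le p/\ell$ terms is at least $-1$. By symmetrization and contraction, $\|t+x\|_1-\|t\|_1$ differs from its mean by $O_{\mathbb P}(\sqrt{Kp})$, uniformly over these $x$. Therefore $\|c'\|^2\le Cp/\ell$ with high probability. Part 4 of Assumption 1 gives $\|c'\|_\infty\le C\ell^{-1/2}$, and hence $c=c'$.

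*Scale estimation.* The restriction of $\hat E-E$ to $G$ has rank at most $2K+1$. The whole matrix thus has rank at most $2K+1+2m$ and norm at most $2\Lambda$. Bounding its Frobenius norm gives
$$
\sum_j(\hat\sigma_j-\|E_j\|/\sqrt n)^2\le C\ell^2\kappa p .
$$
Together with (9) and Lemma 2, this shows that all but $C\ell^4\kappa p=o(k_1)$ indices satisfy
$$
|\hat v^\top Y_j-t_j|\le C\ell^{-1/2},\qquad|\hat\sigma_j-\sigma_j|\le2/\ell.\tag{10}
$$

*Conclusion.* For $k\ge k_1$, we have $k\ge L^2$ and $z_k\le C\sqrt\ell$. A rejected null satisfying (10) therefore has $|v_0^\top\xi_j|/\sigma_j>z_k+\delta/2$. Since $\omega_k(v_0)=0$, Lemma 1 bounds the number of false rejections by $k+o(k_1)\le\alpha r$.

For the power claim, we may again assume that the stated sum is at least $c_0s$. Choose $\Delta\to0$ with $\Delta/(\delta+z^{-1})\to\infty$. By the Berry–Esseen and Chebyshev inequalities and (10), the number of signals with $|T_j|>z+\Delta$ is at least that sum minus $o_{\mathbb P}(s)$. The total number of indices with $|T_j|>z+\Delta$ is then an admissible $r$ in Step 3, so all of them are rejected. ∎

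### A.6 Proof of Theorem 5

Let $O$ be a uniformly random set of $m$ rows, and put
$$
u=\frac{\kappa\mathbf 1-\mathbf 1_O}{\sqrt{n\kappa(1-\kappa)}},\qquad M=\frac{\theta}{\sqrt\kappa},\qquad\nu=\frac{sM^2}{p}\le1 .
$$
Then $u$ is a unit vector orthogonal to $v_0$. Define $\sigma$ by $(1-\kappa)\sigma^2+\kappa(1-\nu)=1$. With $\chi_j=\operatorname{sgn}(\mu_j)$, let $P$ be the law of the columns
$$
\widetilde X_j=\sigma g_jv_0+y_ju+g_j^\perp,\qquad y_j=M\chi_j+\sqrt{1-\nu}\,g_j' .
$$
Here $g_j$ and $g'_j$ are standard normal, $g_j^\perp$ is standard Gaussian on $\{v_0,u\}^\perp$, and all are independent.

The unit vector $\mathbf 1_{O^c}/\sqrt{n-m}$ equals $\sqrt{1-\kappa}\,v_0+\sqrt\kappa\,u$. The component of $\widetilde X_j$ along it is therefore $\mathcal N(\theta\chi_j,1)$. The other components supported on $O^c$ are independent standard normals. So the rows outside $O$ have exactly the clean law, and $P$ arises from an attack on $O$.

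Define $Q$ by replacing each $y_j$ with a standard normal variable. This law does not depend on $O$.

*(a)* Decide in favor of $P$ if $|\hat R|\le4s$ and the column-centered submatrix indexed by $\hat R$ has norm at least $M\sqrt{c_0s}/2$.

Under $P$, the size condition holds with high probability. Multiplication by $u$ shows that the norm is at least $M\sqrt{c_0s}-O_{\mathbb P}(\sqrt s)$.

Under $Q$, Gaussian concentration and a union bound show that all centered submatrices with at most $4s$ columns have norm at most $C(\sqrt n+z\sqrt s)$ with high probability. This is $o(M\sqrt s)$, because $s\ge m$, $\theta\ge z\to\infty$ and $\kappa\to0$.

*(b)* Let $h_r=\mathbb E\operatorname{He}_r(y_1)/\sqrt{r!}$, where $\operatorname{He}_r$ is the $r$th Hermite polynomial. Let $u'$ be an independent copy of $u$. Expanding in the orthonormal Hermite basis of $Q$ gives
$$
\sup_{\deg\phi\le D}\frac{(\mathbb E_P\phi-\mathbb E_Q\phi)^2}{\operatorname{var}_Q\phi}
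=\sum_{d=1}^D\mathbb E(u^\top u')^d\sum_{r_1+\dots+r_p=d}\ \prod_jh_{r_j}^2 .\tag{11}
$$
Indeed, given $u$, the $r$th normalized Hermite moment tensor of each column is $h_ru^{\otimes r}$.

For standard normal $g$, we have $\mathbb E\operatorname{He}_r(y_1)=\mathbb E(M\chi_1+\mathrm i\sqrt\nu g)^r$. Thus $h_r=0$ for odd $r$ and for $r=2$. For even $r\ge4$, the bounds $(s/p)M^r\le M^{r-2}$ and $\mathbb Eg^r\le\sqrt{r!}$ give $h_r^2\le4^{r+1}M^{2r-4}$.

A nonzero term in the inner sum of (11) has $q\le d/4$ positive indices $r_j$. For each $q$, there are at most $p^q2^d$ such terms. The hypothesis implies $M^4=o(n^2/p)$, so $M^4\le p$. The inner sum is therefore at most
$$
\sum_{1\le q\le d/4}32^dM^{2d}(p/M^4)^q\le(CMp^{1/4})^d .
$$

Finally, if $O'$ is the set defining $u'$, then
$$
u^\top u'=\frac{|O\cap O'|-m^2/n}{m(1-\kappa)} .
$$
Bernstein's inequality for sampling without replacement, with $m^2/n\ge1$, gives $\mathbb E|u^\top u'|^d\le(Cd/\sqrt n)^d$. Hence (11) is at most
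$$
\sum_{d\ge4}\big(CD\theta p^{1/4}/\sqrt m\big)^d\to0 .\qquad∎
$$

## Appendix B. Additional proofs

### B.1 Proof of Lemma 1

We use Theorem 1.1 of Klein and Rio (2005) in the following form. Let $Z$ be a separable supremum of sums of centered functions of independent variables. If each summand is bounded in absolute value by $b$ and each sum has variance at most $V$, then
$$
\mathbb P\Big\{Z>\mathbb EZ+\sqrt{2(V+2b\,\mathbb EZ)x}+3bx\Big\}\le e^{-x}.
$$

Fix $k$, a signed set of $k$ columns and an integer $0\le\rho\le\lceil2\sqrt n\rceil$. Define $g$ as in (3). Let $Z$ be the supremum of $v^\top g$ over $v\in\mathcal V(\{1,\dots,n\})$ with $\|v-v_0\|_1\le\rho$. By (3), $\mathbb EZ\le k\omega$, where
$$
\omega=\min\{\sqrt{n/k},\ \rho\ell^2(k^{-1/2}+\tau/k)\}.
$$
We may take $V=k$ and $b=C\tau\ell/\sqrt n$, so that $bz_k^2\le Cn^{-1/12}\ell^2$. With $x=kz_k^2/2$, we obtain
$$
Z/k\le z_k+(1+bz_k)\omega+1.5\,bz_k^2\le z_k+1.5\,\omega+\ell^{-1},
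$$
except with probability $(20p/k)^{-k}$.

There are at most $(2ep/k)^k$ signed sets. The total failure probability is thus at most $C\sqrt n\sum_{k\ge L^2}(e/10)^k\to0$. If $k$ indices satisfied the inequality in the lemma for some $v$, their signed sum would violate the last display. ∎

### B.2 Proof of Lemma 2

Since $\tau^2L\le\sqrt{nL}$, Bernstein's inequality and a union bound give, with high probability,
$$
\max_{j,j'}|\xi_j^\top\xi_{j'}-\mathbb E\xi_j^\top\xi_{j'}|\le C\sqrt{nL}.\tag{12}
$$
The diagonal terms and (2) prove the first claim.

Let $k_0=\lceil L^2\rceil$, and let $T$ be a set of $k_0$ columns. By (12) and Gershgorin's theorem, the Gram matrix of $(\xi_j)_{j\in T}$ has norm at most $C(n+k_0\sqrt{nL})\le Cnk_0/L$. Hence the squared norms of the projections of the $(\xi_j)_J$ onto $W$ sum to at most $Cnk_0/L$.

Independent nonnegative variables $V_a$ satisfy
$$
\mathbb P\Big\{\sum_a(\mathbb EV_a-V_a)\ge t\Big\}\le\exp\Big\{-t^2\Big/\Big(2\sum_a\mathbb EV_a^2\Big)\Big\}
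$$
(Maurer, 2003). Apply this to $\xi_{ij}^2$ for $i\in J$ and $j\in T$, with $t=Cnk_0/L$. For large $C$, the failure probability is at most $e^{-3n}$. There are at most $2^np^{k_0}\le e^{2n}$ pairs $(J,T)$.

With high probability, therefore, all $J$, $T$ and $W$ satisfy
$$
\sum_{j\in T}\operatorname{dist}^2\{(\xi_j)_J,W\}\ge|J|\sum_{j\in T}\sigma_j^2-Cnk_0/L .
$$
Every such $T$ thus contains an index whose distance is at least $\sqrt{|J|}\sigma_j(1-C/L)$. Replacing $\xi_j$ by $E_j$ changes this distance by at most $\|\beta_j\|$, which is absorbed by increasing $C$. ∎

### B.3 Proof of Lemma 3

The function $e^{-x^2/2}$ is a mixture of indicators $1\{|x|\le t\}$. Slabs in $\mathbb R^n$ have VC dimension $O(n)$, and the columns of $Y^\circ$ are independent. Hence
$$
\mathbb E\sup_v|\Gamma(v)-\mathbb E\Gamma(v)|\le C\sqrt{n/p}\le C\ell^{-1/2}.
$$

Let $c=BF^\top v$ and
$$
\gamma_j(x)=(1+\sigma_j^2)^{-1/2}\exp\{-x^2/(2+2\sigma_j^2)\}.
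$$
For a null index, Lindeberg replacement, (2) and $\|v\|_\infty\le\ell/\sqrt n$ show that the $j$th summand of $\Gamma(v)$ has mean $\gamma_j(c_j)+O(\ell^{-3})$. Since $s/p\le1/\ell$, with high probability
$$
\Big|\Gamma(v)-\frac1p\sum_j\gamma_j(c_j)\Big|\le\tfrac12\ell^{-1/3}
$$
for all admissible $v$. Each $\gamma_j$ is maximized at zero, which proves the first claim.

Every $\mathcal V(J)$ contains a vector orthogonal to the columns of $F$. To see this, normalize a vertex of $\{x\in[-1,1]^J:F_J^\top x=0\}$, which has at least $|J|-K$ entries equal to $\pm1$.

Compare a balanced $v$ with this vector. Since $\gamma_j(0)-\gamma_j(x)\ge\min(x^2,1)/C$, we obtain
$$
\frac1p\sum_j\min(c_j^2,1)\le C\ell^{-1/3}.
$$
For $c\ne0$, we have $\min(c_j^2,1)\ge c_j^2\min(1,\|c\|_\infty^{-2})$. Part 4 of Assumption 1 then bounds the left side below by $A^{-2}\min(\|c\|_\infty^2,1)$. The second claim follows. ∎

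### B.4 Proof of Lemma 4

The normal equations give $F^\top r_J=0$ and $\mathbf 1^\top r_J=\|r_J\|^2$. Assumption 2 gives $\|r_J\|^2\ge n/A$. Since $\|F_J\lambda\|\le\sqrt n$, it also gives $\|\lambda\|\le\sqrt A$. Thus $\|r_J\|_\infty\le C\sqrt\ell$ and $v_J\in\mathcal V(J)$.

Next, $\|\sum_{i\in J}f_i\|\le A\sqrt\ell(\sqrt n+2m)\le3A\sqrt\ell\,m$. Therefore
$$
\|F_J\lambda\|^2=\lambda^\top\sum_{i\in J}f_i\le\sqrt{A/n}\,\|F_J\lambda\|\cdot3A\sqrt\ell\,m .
$$
It follows that
$$
n-\|r_J\|^2\le\|\mathbf 1-r_J\|_1\le2m+\sqrt n\|F_J\lambda\|\le C\sqrt\ell\,m .
$$
The remaining bounds follow from $\|v_J-v_0\|^2=2-2\|r_J\|/\sqrt n$ and
$$
\|v_J-v_0\|_1\le\frac{\|r_J-\mathbf 1\|_1}{\|r_J\|}+n\Big(\frac1{\|r_J\|}-\frac1{\sqrt n}\Big).\qquad∎
$$
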